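# The Optimal Competitive Ratio for Budgeted Truthful Bipartite Matching in Large Random-Order Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online bipartite matching under a payment budget is studied. Left vertices arrive in uniformly random order, each with observable edge utilities and one private cost, and must be matched and paid, or rejected, on arrival. The market is large: a single edge carries a vanishing fraction of the offline optimum. Vaze gave a truthful $24$-competitive algorithm for this setting, under a further probabilistic assumption on the costs. We show that the optimal large-market ratio, for arbitrary utilities and costs, is
$$\frac{1}{1-e^{-1/e}}\approx 3.249 .$$
It is attained by a randomized algorithm that is truthful and within budget on every run. No algorithm does better, even if truthfulness, individual rationality and the budget are required only in expectation. When costs are public, the optimal large-market ratio is $e$.

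## I. Introduction

This paper determines how well a truthful online algorithm can match under a payment budget in a large market. The input is a bipartite graph $G=(L\cup R,E)$. The right vertices and a budget $C$ are given in advance, and the left vertices appear in uniformly random order. Each left vertex shows the utilities of its edges and bids a cost. The algorithm must at once reject it, or match it to a free right vertex and pay at least its bid. The payments may total at most $C$, and no vertex should gain by misreporting its cost.

The problem models a crowdsourcing platform that assigns arriving workers to tasks, or a cellular network that pays idle devices to act as relays [1]. Performance is measured by the *competitive ratio* against the best matching whose true costs fit in the budget. As in [1], the market is assumed to be large, meaning that every edge is worth little compared with this optimum.

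The offline problem was studied by Goel, Nikzad and Singla [3], who obtained a $3$-approximation in large markets. Vaze and Coupechoux [2] gave an online ratio of $24\beta$, where $\beta$ is the largest edge utility divided by the smallest. Vaze [1] improved this to $24$, assuming also that, of two left vertices, the one with the more valuable edge is the cheaper with probability $1/2$. We know of no better ratio for this problem. The other problem treated in [1], online knapsack, has since been understood much better: for small items, random-order packing algorithms have ratio $1+o(1)$ [11].

Tight bounds are known for two simpler problems. Without a budget, Kesselheim, Radke, Tönnis and Vöcking [6] obtained the optimal ratio $e$ for random-order matching, and Reiffenhäuser [7] obtained it truthfully. For offline budget-feasible procurement [4] with additive utilities, Anari, Goel and Nikzad [5] showed that the optimal large-market ratio is $e/(e-1)$. Online budget-feasible mechanisms for submodular objectives [8]–[10] commit only to a set of sellers. They do not address the irrevocable choice of a right vertex.

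Our contributions, all for random arrival order and large markets, are as follows. Throughout, $\rho=1-e^{-1/e}\approx0.3078$.

- We give a truthful, individually rational and budget-feasible randomized algorithm with competitive ratio $1/\rho\approx3.249$ (Theorem 1 and Corollary 1). It needs no assumption relating costs to utilities.
- We prove that $1/\rho$ is optimal, even when these three properties are required only in expectation (Theorem 2). The ratio thus lies strictly between $e$ and the product $e\cdot\frac{e}{e-1}\approx4.30$ of the two known losses.
- With public costs, we show that the optimal ratio is $e$ (Corollary 2 and Theorem 2).

We use several known ideas. Re-solving a matching at every arrival comes from [6], and VCG prices on the vertices seen so far appear in [7]. Our random discount and our hard cost distribution are reparametrized forms of the logarithmic allocation rule and the hard distribution of [5]. Steering expenditure with a Lagrange multiplier is standard; see [12]. The main difficulty is that an adaptive multiplier destroys the independence on which [6] relies. We overcome this with a reverse-time martingale bound, in the spirit of [13], and a union bound over short transcripts, as in adaptive data analysis [14].

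## II. Truthful Budgeted Matching

The algorithm knows $R$, $n=|L|$ and $C>0$. Edge $(\ell,r)$ has utility $v(\ell,r)>0$, which cannot be misreported, and $\ell$ has cost $c(\ell)\ge0$. For a matching $M$, let $v(M)$ be its utility and $c(M)$ the total cost of its left vertices. Let
$$\mathsf{OPT}=\max\{v(M):c(M)\le C\},\qquad \theta=v_{\max}/\mathsf{OPT},$$
where $v_{\max}$ is the largest edge utility and we assume $\mathsf{OPT}>0$. An algorithm is *$\gamma$-competitive in large markets* if its expected utility is at least $(1/\gamma-o(1))\mathsf{OPT}$ as $\theta\to0$.

An algorithm is *truthful* if bidding its true cost maximizes each vertex's payment minus incurred cost, whatever the others bid. It is *individually rational* if every matched vertex is paid at least its bid; unmatched vertices are paid nothing. It is *budget feasible* if its payments total at most $C$. In this section these properties hold for every arrival order and every outcome of the coins. We write $c(\ell)$ for the bid as well as the cost.

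We first give the algorithm an accuracy parameter $\eta$. Corollary 1 removes the need to know it.

**Assumption 1.** The number $1/\eta$ is an integer, $\eta\le1/10$, and $\theta\le\eta^5$.

Since $\mathsf{OPT}\le nv_{\max}$, the assumption implies $n\ge\eta^{-5}$.

For $S\subseteq L$, $z\ge0$ and $\lambda>0$, define
$$\Psi(S,z,\lambda)=\max\{z\,v(M)-\lambda\,c(M): M\text{ is a matching between }S\text{ and }R\}.$$
Let $M(S,z,\lambda)$ be the maximizer that comes first in a fixed lexicographic order on matchings. This order depends only on the names of the vertices. If names are not supplied, each arrival receives an independent random label.

---

**Algorithm 1: $\mathsf{Offer}(S,\ell,z,\lambda)$**, where $\ell\in S$

1. If $\ell$ is unmatched in $M(S,z,\lambda)$, return no offer.
2. Otherwise let $r$ be its partner, and return $(r,p)$ with
$$p=c(\ell)+\frac{\Psi(S,z,\lambda)-\Psi(S\setminus\{\ell\},z,\lambda)}{\lambda}.$$

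---

The *margin* of the offer is $v(\ell,r)-\lambda p$. The margin is zero if there is no offer. The discount $z$ will be drawn from the density
$$\frac{e}{1-z},\qquad 0\le z\le\rho, \tag{1}$$
whose integral is $-e\ln(1-\rho)=1$.

Let $\ell_k$ be the $k$th arrival and $L_k=\{\ell_1,\dots,\ell_k\}$. Put
$$K=\eta^{-2},\qquad T=\eta^{-3},\qquad n_j=\lceil ne^{j/T-1}\rceil\quad(0\le j\le T),\qquad m=n_0=\lceil n/e\rceil .$$
*Slot* $j$ is the set of positions $I_j=\{n_{j-1}+1,\dots,n_j\}$. Under Assumption 1,
$$\sum_{k\in I_j}\frac1{k-1}\ \ge\ \ln\frac{n_j}{n_{j-1}}\ \ge\ \frac1T-\frac en\ \ge\ \frac{1-\eta}{T}. \tag{2}$$

---

**Algorithm 2: $\mathsf{Pace}(\eta)$**

*Offline phase*

1. Reject $\ell_1,\dots,\ell_m$.
2. Let $Z$ be the largest utility of a fractional matching of cost at most $C$ between $R$ and $\{\ell\in L_m:c(\ell)\le C\}$. If $Z=0$, stop.
3. Let $\lambda_1$ be the least number $2^i$, $i\in\mathbb Z$, with $\lambda_1C\ge2Z$.
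4. Set $\text{balance}:=C/K$ and $D:=\emptyset$. Draw $z_{m+1},\dots,z_n$ independently from (1).

*Decision phase.* For $j=1,\dots,T$, perform Steps 5–7.

5. For each $k\in I_j$ in turn, reject $\ell_k$ unless $j\notin D$ and $\mathsf{Offer}(L_k,\ell_k,z_k,\lambda_j)$ returns a pair $(r,p)$ with $r$ free. In that case:
   - if $p\le\text{balance}$, match $\ell_k$ to $r$ and pay it $p$ out of the balance;
   - otherwise reject $\ell_k$ and *close* the slot by adding $j$ to $D$.
6. Set
$$\lambda_{j+1}=\lambda_j\bigl(1+\eta\,\mathbf 1[j\in D]-\eta^2\bigr). \tag{3}$$
7. If $|D|=K$, stop. Otherwise, if $j\in D$, reset $\text{balance}:=C/K$.

---

The algorithm solves one linear program, and at most two maximum-weight matching problems per arrival. Its design rests on three observations.

- Utility equals margin plus $\lambda$ times payment. A slot that is not closed earns margin at least about $(\rho\,\mathsf{OPT}-\lambda_jC)/T$, whatever $\lambda_j$ is.
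- The negative term is therefore cancelled by spending $C/T$ per slot, in an average weighted by the $\lambda_j$.
- The budget is released in $K$ instalments. Rule (3) raises the multiplier when an instalment runs out and lowers it otherwise, which enforces this average. At most an $\eta$ fraction of the slots is closed.

We need three preliminary lemmas, proved in the Appendices.

**Lemma 1.** Fix $S$, $\ell\in S$, $z\in[0,1]$, $\lambda>0$ and the bids of $S\setminus\{\ell\}$. There is a pair $(r,p)$, independent of the bid of $\ell$, such that $\mathsf{Offer}$ returns $(r,p)$ if the bid is below $p$, no offer if it is above $p$, and one of these two if it equals $p$. Whenever the offer is made, $c(\ell)\le p\le z\,v(\ell,r)/\lambda$.

In particular, every margin lies in $[0,v_{\max}]$.

**Lemma 2.** Fix $S$ and $\lambda>0$, and draw $z$ from (1). The expected sum of the margins of $\mathsf{Offer}(S,\ell,z,\lambda)$ over $\ell\in S$ is at least $e\,\Psi(S,\rho,\lambda)$.

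**Lemma 3.** We always have $Z\le3\,\mathsf{OPT}$. Under Assumption 1, with probability at least $1-3\eta^2$, we have both $Z\ge\mathsf{OPT}/4$ and
$$\Psi(L_k,\rho,\lambda)\ge\frac kn\bigl(\rho\,\mathsf{OPT}-\lambda C-2\eta\,\mathsf{OPT}\bigr)^+\quad\text{for all }m\le k\le n,\ \lambda>0. \tag{4}$$

**Remark 1.** The argument of [6] requires that the matching computed at position $k$ depend on the set $L_k$ but not on its order. This fails here, because $\lambda_j$ depends on earlier payments. We therefore prove a tail bound for each fixed sequence of multipliers, strong enough to cover all the relevant sequences at once.

A *schedule* is a pair $\sigma=(\lambda_1,D)$ with $\lambda_1>0$, $D\subseteq\{1,\dots,T\}$ and $|D|\le K$. It determines every $\lambda_j$ through (3). Its last slot is $J=\max D$ if $|D|=K$, and $J=T$ otherwise. Its *open* slots are $O=\{1,\dots,J\}\setminus D$.

For a fixed schedule, evaluate $\mathsf{Offer}(L_k,\ell_k,z_k,\lambda_j)$ for every slot $j$ and every $k\in I_j$. Call an offer *first* if no earlier one of these offers names the same right vertex. Let $Y_\sigma$ be the total margin of the first offers that lie in open slots.

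**Lemma 4.** Under Assumption 1, for every fixed schedule $\sigma$, with probability at least $1-e^{-2T}$,
$$Y_\sigma\ge(1-3\eta)\sum_{j\in O}\sum_{k\in I_j}\frac{e\,m}{k(k-1)}\,\Psi(L_k,\rho,\lambda_j)-2\eta\,\mathsf{OPT}. \tag{5}$$

*Proof.* For $k\in I_j$ with $j\in O$, let $y_k$ be the margin at position $k$, and put $g_k=e\,\Psi(L_k,\rho,\lambda_j)/k$. For all other $k>m$, put $y_k=g_k=0$.

We expose the arrivals backwards. Let $\mathcal F_k$ be generated by $(\ell_i,z_i)_{i>k}$. It determines $L_k$, $g_k$ and all offers after position $k$. Given $\mathcal F_k$, the vertex $\ell_k$ is uniform in $L_k$, and $z_k$ is an independent draw from (1). By Lemma 2,
$$\mathbb E[y_k\mid\mathcal F_k]\ge g_k. \tag{6}$$

Let $u_k(r)=y_i$, where $i$ is the least position after $k$ whose offer names $r$. Put $u_k(r)=0$ if there is none. Then $U_k=\sum_r u_k(r)$ is $\mathcal F_k$-measurable, $U_n=0$ and $U_m=Y_\sigma$. Moreover,
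$$U_{k-1}=U_k+y_k-d_k,$$
where $d_k=u_k(r)$ if the offer at position $k$ names $r$, and $d_k=0$ if there is no offer. Given $\mathcal F_k$ and $z_k$, the matching computed at position $k$ is fixed, and each $r$ has at most one partner in it. Hence $r$ is named with probability at most $1/k$, and
$$\mathbb E[d_k\mid\mathcal F_k]\le U_k/k. \tag{7}$$

Set $s_{m+1}=\eta/v_{\max}$ and $s_{k+1}=s_k\bigl(1-\frac{1+\eta}{k}\bigr)$. Both $y_k$ and $d_k$ lie in $[0,v_{\max}]$, so $(y_k-d_k)^2\le v_{\max}(y_k+d_k)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$e^{-s_k(y_k-d_k)}\le1-(1-\eta)s_ky_k+(1+\eta)s_kd_k .$$
Using (6), (7) and $1+x\le e^x$, we get
$$\mathbb E\bigl[e^{-s_kU_{k-1}}\mid\mathcal F_k\bigr]\le\exp\bigl(-s_{k+1}U_k-(1-\eta)s_kg_k\bigr).$$
Thus the variables
$$\Phi_k=\exp\Bigl(-s_{k+1}U_k+(1-\eta)\sum_{i>k}s_ig_i\Bigr)$$
satisfy $\mathbb E[\Phi_{k-1}\mid\mathcal F_k]\le\Phi_k$ and $\Phi_n=1$. By Markov's inequality, $\Phi_m\le e^{2T}$ with probability at least $1-e^{-2T}$. In that event,
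$$Y_\sigma\ge(1-\eta)\sum_{k>m}\frac{s_k}{s_{m+1}}\,g_k-\frac{2Tv_{\max}}{\eta}.$$
Assumption 1 gives $2Tv_{\max}/\eta\le2\eta\,\mathsf{OPT}$. Finally, since $\sum_{i=m+1}^n\frac1{i-1}\le\frac{n-m}{m}<2$,
$$\frac{s_k}{s_{m+1}}=\prod_{i=m+1}^{k-1}\Bigl(1-\frac1i\Bigr)\Bigl(1-\frac{\eta}{i-1}\Bigr)\ge\frac{m}{k-1}(1-2\eta).$$
This proves (5). ∎

The next lemma is deterministic. It bounds the payments from below, including in runs that exhaust the budget early.

**Lemma 5.** Under Assumption 1, consider a run of $\mathsf{Pace}(\eta)$ with $\mathsf{OPT}/2\le\lambda_1C\le12\,\mathsf{OPT}$. Let $J$ be its last slot and $P_j$ its total payment in slot $j$. Then
$$\sum_{j\le J}\lambda_jP_j\ge\frac CT\sum_{j\le J}\lambda_j+\Bigl(1-\frac JT\Bigr)\rho\,\mathsf{OPT}-25\eta\,\mathsf{OPT}. \tag{8}$$

*Proof.* Let $j\in D$. The instalment abandoned in slot $j$ was in use during consecutive slots ending at $j$, of which only $j$ was closed. By (3), the multiplier was at least $\lambda_j$ throughout these slots. The unspent part of the instalment is less than the price that closed the slot, and by Lemma 1 that price is at most $v_{\max}/\lambda_j$. Summing over $j\in D$ gives
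$$\sum_{j\le J}\lambda_jP_j\ge\frac CK\sum_{j\in D}\lambda_j-Kv_{\max}.$$
Next, sum $\lambda_{j+1}-\lambda_j=\eta\lambda_j\mathbf 1[j\in D]-\eta^2\lambda_j$ over $j\le J$ and multiply by $\eta C$. This gives
$$\frac CK\sum_{j\in D}\lambda_j=\frac CT\sum_{j\le J}\lambda_j+\eta C(\lambda_{J+1}-\lambda_1).$$

We claim that
$$\eta C(\lambda_{J+1}-\lambda_1)\ge\lambda_1C\,(1-J/T-2\eta). \tag{9}$$
For $J=T$, this follows from $\lambda_{T+1}>0$. If $J<T$, then $|D|=K$, and the numbers $x_j=\eta\mathbf 1[j\in D]-\eta^2$ satisfy
$$\sum_{j\le J}x_j=\frac{1-J/T}{\eta},\qquad\sum_{j\le J}x_j^2\le K\eta^2+T\eta^4\le2.$$
Using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, we obtain
$$\frac{\lambda_{J+1}}{\lambda_1}-1\ge\ln\frac{\lambda_{J+1}}{\lambda_1}\ge\frac{1-J/T}{\eta}-2,$$
which is (9).

Since $\rho\le1/2$, the right side of (9) is at least $(1-J/T)\rho\,\mathsf{OPT}-24\eta\,\mathsf{OPT}$. Together with $Kv_{\max}\le\eta\,\mathsf{OPT}$, this gives (8). ∎

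We can now prove the first main result.

**Theorem 1.** $\mathsf{Pace}(\eta)$ is truthful, individually rational and budget feasible on every input. Under Assumption 1 and uniformly random arrival order, its matching $M_{\mathsf{Pace}}$ satisfies
$$v(M_{\mathsf{Pace}})\ge\bigl(1-e^{-1/e}-32\eta\bigr)\mathsf{OPT}$$
with probability at least $1-4\eta^2$.

*Proof.* Consider the schedules in which $\lambda_1$ is an integer power of $2$ and $\mathsf{OPT}/2\le\lambda_1C\le12\,\mathsf{OPT}$. There are at most $5\cdot2^T$ of them. By Lemma 4, inequality (5) holds for all of them, except with probability $5\cdot2^Te^{-2T}\le\eta^2$. Assume that this event and the event of Lemma 3 both occur. They do so with probability at least $1-4\eta^2$.

We have $2Z\le\lambda_1C<4Z$ and $\mathsf{OPT}/4\le Z\le3\,\mathsf{OPT}$. Hence the schedule $\sigma$ that the algorithm actually produces is among those considered.

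Every offer computed by the algorithm agrees with the corresponding offer in the definition of $Y_\sigma$. A first offer therefore names a free right vertex. If it lies in an open slot, its price fits the balance, since otherwise the slot would have been closed. So every offer counted in $Y_\sigma$ becomes a match. All other matches have nonnegative margin, and consequently
$$v(M_{\mathsf{Pace}})\ge Y_\sigma+\sum_{j\le J}\lambda_jP_j. \tag{10}$$

Substitute (4) into (5), and use $em\ge n$ and (2):
$$
\begin{aligned}
Y_\sigma&\ge\frac{1-4\eta}{T}\sum_{j\in O}\bigl(\rho\,\mathsf{OPT}-\lambda_jC-2\eta\,\mathsf{OPT}\bigr)^+-2\eta\,\mathsf{OPT}\\
&\ge\frac1T\sum_{j\in O}\bigl(\rho\,\mathsf{OPT}-\lambda_jC\bigr)-6\eta\,\mathsf{OPT}.
\end{aligned}
$$
The second step uses that each positive part is at most $\mathsf{OPT}/2$.

Now insert this bound and (8) into (10). The terms containing the multipliers have a nonnegative sum, and $|O|\ge J-K$. Hence
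$$v(M_{\mathsf{Pace}})\ge\Bigl(\frac{J-K}{T}+1-\frac JT\Bigr)\rho\,\mathsf{OPT}-31\eta\,\mathsf{OPT}\ge(\rho-32\eta)\mathsf{OPT}.$$
The remaining claims are Lemmas 6 and 7. ∎

**Lemma 6.** $\mathsf{Pace}(\eta)$ is budget feasible and individually rational.

*Proof.* The balance starts at $C/K$ and is reset to $C/K$ at most $K-1$ times. Every payment is taken from it. By Lemma 1, every payment is at least the bid. ∎

**Lemma 7.** $\mathsf{Pace}(\eta)$ is truthful.

*Proof.* Fix the order, the coins and the bids of all vertices except $\ell$. The state of the algorithm when $\ell$ arrives is independent of its bid. If $\ell$ arrives in the offline phase, in a slot already closed, or after the algorithm has stopped, it is rejected whatever it bids.

Otherwise take $(r,p)$ from Lemma 1. If $r$ is occupied or $p$ exceeds the balance, $\ell$ is again rejected whatever it bids. In the remaining case, bids below $p$ win, bids above $p$ lose, and a winner is paid $p$. Bidding the true cost is then optimal. ∎

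The offline phase can also be used to choose $\eta$, and the same analysis applies to public costs. Both corollaries are proved in the Appendices.

**Corollary 1.** There is a truthful, individually rational and budget-feasible algorithm, knowing only $R$, $n$ and $C$ in advance, whose expected utility under uniformly random arrival order is at least $\bigl(1-e^{-1/e}-O(\theta^{1/5})\bigr)\mathsf{OPT}$. The implied constant is absolute.

**Corollary 2.** If costs are public and each matched vertex is paid its cost, there is a budget-feasible algorithm whose expected utility under uniformly random arrival order is at least $\bigl(1/e-O(\theta^{1/5})\bigr)\mathsf{OPT}$.

*Discussion:* The large-market ratio falls from $24$ to $1/\rho<3.25$. The error term depends on $\theta$ alone, and not on the size of the graph or the spread of the utilities. As in [1], the guarantee is asymptotic. Our bound on the rate of convergence is slow, and we have not optimized it.

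## III. Limits of Truthful Budgeted Matching

We now show that the constant $\rho$ cannot be raised. In this section truthfulness, individual rationality and budget feasibility need hold only in expectation over the coins and the arrival order. Individual rationality then means that a vertex's expected payment is at least its bid times its probability of being matched.

The construction has two ingredients. The first is a best-choice game with an unknown number of items. Items labelled $1,\dots,h$ arrive at independent uniform times in $[0,1]$. A *rule* sees labels and times as the items arrive, is not told $h$, and may select at most one item, at the moment it arrives. The following bound is a labelled variant of the $1/e$ law of Bruss [15]. Its proof, in the Appendices, follows the linear programming method of Buchbinder, Jain and Singh [16].

**Lemma 8.** For a randomized rule, let $q_h$ be the probability that it selects item $h$ when there are $h$ items. For every $H\ge1$,
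$$\sum_{h=1}^Hq_h\le H/e+1+\ln H .$$

The second ingredient is a cost distribution of the type used in [5]. Put $\alpha=1-\rho=e^{-1/e}$, and let $X\in[0,\rho]$ have distribution function
$$\Pr[X\le b]=\frac{\alpha}{1-b},\qquad0\le b\le\rho .$$
It has an atom of mass $\alpha$ at zero, and
$$\mathbb E X=\rho+\alpha\ln\alpha=\rho-\alpha/e>0. \tag{11}$$

**Lemma 9.** Consider an algorithm that is truthful and individually rational in expectation. Fix $u>0$ and the whole input except the cost of one vertex. When that cost is $ub$, let $x(b)$ be the probability that the vertex is matched, and let $u\,\pi(b)$ be its expected payment. Then
$$\mathbb E[x(X)-\pi(X)]\le\alpha\,x(0).$$

*Proof.* We use Myerson's payment argument [17]. Put $w(b)=\pi(b)-b\,x(b)$. Truthfulness gives
$$w(b)\ge w(b')+(b'-b)x(b')\qquad\text{for all }b,b'\ge0.$$
Adding the same inequality with $b$ and $b'$ exchanged shows that $x$ is nonincreasing. Summing it over finer and finer partitions of $[b,\rho]$, and using $w(\rho)\ge0$, gives $w(b)\ge\int_b^\rho x(a)\,da$. Therefore
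$$
\begin{aligned}
\mathbb E[x(X)-\pi(X)]&\le\mathbb E[(1-X)x(X)]-\int_0^\rho\Pr[X\le b]\,x(b)\,db\\
&=\alpha x(0)+\int_0^\rho\Bigl((1-b)\frac{\alpha}{(1-b)^2}-\frac{\alpha}{1-b}\Bigr)x(b)\,db\\
&=\alpha x(0).\qquad∎
\end{aligned}
$$

**Theorem 2.** Let $\varepsilon,\theta_0>0$, and let $A$ be a randomized online algorithm facing uniformly random arrival order.

1. If $A$ is truthful, individually rational and budget feasible in expectation on every input, then on some input with $\theta\le\theta_0$ its expected utility is at most $(1-e^{-1/e}+\varepsilon)\mathsf{OPT}$.
2. With no such requirements on $A$, there is an input with $\theta\le\theta_0$ on which its expected utility is at most $(1/e+\varepsilon)\mathsf{OPT}$.

*Proof.* Fix a small $\delta>0$. Put $B=1/\delta$, choose $H$ with $1+\ln H\le\delta H$, and let $\kappa=\bigl(\sum_{h=1}^HB^{-h}\bigr)^{-1}$.

*The input.* Take $N$ right vertices, where $N$ will be large. Each is the centre of an independent random star, built as follows.

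- Draw a height $h\in\{1,\dots,H\}$ with probability $\kappa B^{-h}$, and an independent copy of $X$.
- Create left vertices of levels $1,\dots,h$. The vertex of level $i$ has a single edge, to the centre, with utility $B^i$.
- The *top* vertex, of level $h$, costs $B^hX$. All others cost zero.

Add isolated vertices of cost zero until there are exactly $n=\lceil(NH)^2/\delta\rceil$ left vertices, and assign names uniformly at random. The expected total utility of the top vertices is $V=N\kappa H$. By (11), their expected total cost is $(\rho-\alpha/e)V$. Set
$$C=(1+\delta)(\rho-\alpha/e)V .$$

Call an input *good* if its top vertices have total cost at most $C$ and total utility at least $(1-\delta)V$. By the law of large numbers, the input is good with probability at least $1-\delta$ when $N$ is large. Every good input has $\mathsf{OPT}\ge(1-\delta)V$. For large $N$ it also has $\theta\le B^H/((1-\delta)V)\le\theta_0$.

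*One star.* Fix a right vertex $r$. Let $x_h$ be the probability that $A$ matches the top vertex of its star, given that this star has height $h$ and $X=0$. Under this conditioning, every cost in the star is zero.

We turn $A$ into a rule for the game of Lemma 8. The rule treats item $i$ as the zero-cost vertex of level $i$ at $r$. It generates the other stars and the random names itself, and gives the vertices of those stars independent uniform times. A vertex with time $\tau$ is fed to $A$ in position $\lceil n\tau\rceil$, after all unused earlier positions have been filled with isolated vertices. If that position is already taken, the rule halts. It selects an item when $A$ matches that item to $r$.

Given the stars, two vertices receive the same position with probability at most $(NH)^2/n\le\delta$. Given also that this does not happen, $A$ sees a uniformly random order. Hence $q_h\ge(1-\delta)x_h$, and Lemma 8 yields
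$$\sum_{h=1}^Hx_h\le\mu H,\qquad\text{where }\mu=\frac{1/e+\delta}{1-\delta}. \tag{12}$$

Apply Lemma 9 to the top vertex, with $u=B^h$, and average over the rest of the input. The expected utility gained from this vertex, minus its expected payment, is at most
$$\sum_{h=1}^H\kappa B^{-h}\cdot B^h\alpha\,x_h\le\alpha\mu\kappa H .$$

*All stars.* A star of height $h$ yields at most $B^{h-1}$ from its lower vertices. These vertices therefore contribute at most $\delta V$ in expectation over all stars. All expected payments are nonnegative, and their sum is at most $C$. Writing $M_A$ for the matching of $A$, we conclude that
$$\mathbb E\,v(M_A)\le C+\alpha\mu V+\delta V=(\rho+O(\delta))V .$$
Utility is nonnegative, so conditioning on a good input increases this expectation by a factor of at most $1/(1-\delta)$. Some good input therefore has $\mathbb E\,v(M_A)\le(\rho+O(\delta))\mathsf{OPT}$. Taking $\delta$ small proves part 1.

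For part 2, make every cost zero. The proof of (12) used no incentive or budget property of $A$, so $\mathbb E\,v(M_A)\le(\mu+\delta)V$. The same conditioning finishes the proof. ∎

*Discussion:* In these inputs, a positive cost reveals that a vertex is the top of its star. Truthfulness prevents the algorithm from exploiting this, because lowering a bid to zero cannot reduce the chance of being matched. The algorithm is left with a best-choice problem. Its utility exceeds its payments by at most about $\alpha V/e$, and the budget accounts for the remaining $(\rho-\alpha/e)V$.

## IV. Conclusions

For budgeted bipartite matching with uniformly random arrivals in large markets, the optimal competitive ratio is $1/(1-e^{-1/e})$ when each left vertex has one private cost, and $e$ when costs are public. We leave open the optimal ratio in small markets, and the case in which a vertex has a separate private cost for each edge.

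## Appendix A: Proof of Lemma 1

If $\ell$ is isolated, it never receives an offer, and any $p<0$ will do. Otherwise, let $M^+$ be the first maximizer of $zv(M)-\lambda c(M)$ among matchings that cover $\ell$. The bid $b$ of $\ell$ shifts the weights of all these matchings equally, so $M^+$ does not depend on $b$. Write its weight as $w^+-\lambda b$, and let $r$ be the partner of $\ell$ in it.

The best weight of a matching that avoids $\ell$ is $w^-=\Psi(S\setminus\{\ell\},z,\lambda)$. Put $p=(w^+-w^-)/\lambda$. If $b<p$, the chosen matching is $M^+$. If $b>p$, it avoids $\ell$. If $b=p$, one of these two holds. Whenever $M^+$ is chosen, we have $b\le p$, and the returned price is $b+(w^+-\lambda b-w^-)/\lambda=p$.

Deleting $(\ell,r)$ from $M^+$ shows that $w^-\ge w^+-zv(\ell,r)$. Hence $\lambda p\le zv(\ell,r)$. ∎

## Appendix B: Proof of Lemma 2

The function $z\mapsto\Psi(S,z,\lambda)$ is a maximum of finitely many affine functions. It vanishes at $z=0$, since costs are nonnegative and the empty matching is allowed. Except at finitely many points, its derivative is $v(M(S,z,\lambda))$.

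By Lemma 1, the margins sum to at least $(1-z)\,v(M(S,z,\lambda))$. Under (1), the expectation of this quantity is
$$e\int_0^\rho v(M(S,z,\lambda))\,dz=e\,\Psi(S,\rho,\lambda).\qquad∎$$

## Appendix C: Proof of Lemma 3

Let $M$ be a matching in which every left vertex costs at most $C$. Start with its edges as separate parts, and merge two parts whenever their total cost is at most $C$. At the end, all parts but at most one cost more than $C/2$. Each part has utility at most $\mathsf{OPT}$, so
$$v(M)\le\bigl(1+2c(M)/C\bigr)\mathsf{OPT}.$$
A fractional bipartite matching is a convex combination of matchings. Averaging gives $Z\le3\,\mathsf{OPT}$.

Now take an optimal matching, and delete the edges whose left vertex costs more than $\eta^4C$. Call the result $M^\circ$. At most $\eta^{-4}$ edges are deleted, so $v(M^\circ)\ge(1-\eta)\mathsf{OPT}$ by Assumption 1.

For $a:L\to[0,\infty)$, the variables $A_k=\frac nk\sum_{\ell\in L_k}a(\ell)$ form a martingale as $k$ decreases from $n$, starting at the constant $A_n=\sum_\ell a(\ell)$. The variance formula for sampling without replacement gives
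$$\operatorname{Var}A_m\le\frac nm\sum_\ell a(\ell)^2\le e\,A_n\max_\ell a(\ell).$$
By Kolmogorov's maximal inequality for martingales,
$$\Pr\Bigl[\max_{m\le k\le n}|A_k-A_n|>x\Bigr]\le\frac{e\,A_n\max_\ell a(\ell)}{x^2}.$$

Apply this twice, with $a=0$ outside $M^\circ$. First let $a(\ell)$ be the utility of the edge of $\ell$ in $M^\circ$, with $x=\eta\,\mathsf{OPT}$. Then let $a(\ell)=c(\ell)$, with $x=\eta C$. The failure probabilities total at most $e\eta^3+e\eta^2\le3\eta^2$. Outside these failures, for every $m\le k\le n$, the restriction $M^\circ_k$ of $M^\circ$ to $L_k$ satisfies
$$v(M_k^\circ)\ge\frac kn(1-2\eta)\mathsf{OPT},\qquad c(M_k^\circ)\le\frac kn(1+\eta)C.$$

If $\lambda C\le\rho\,\mathsf{OPT}$, it follows that
$$\Psi(L_k,\rho,\lambda)\ge\frac kn\bigl(\rho\,\mathsf{OPT}-\lambda C-3\rho\eta\,\mathsf{OPT}\bigr).$$
This implies (4), because $\rho\le1/2$ and $\Psi\ge0$. For larger $\lambda$, the right side of (4) is zero.

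Finally, $M^\circ_m$ is part of an optimal matching and so costs at most $C$. Hence $Z\ge(1-2\eta)\mathsf{OPT}/e\ge\mathsf{OPT}/4$. ∎

## Appendix D: Proof of Corollary 1

Reject the first $m$ vertices and compute $Z$, stopping if $Z=0$. Let $\hat v$ be the largest utility seen, and let $\hat\eta$ be the least integer power of $2$ with $\hat\eta^5\ge3\hat v/Z$. If $\hat\eta>1/16$, stop. Otherwise continue as $\mathsf{Pace}(\hat\eta)$, with every utility capped at $\hat v$. These choices depend only on rejected vertices, so the proofs of Lemmas 6 and 7 still apply.

Let $G^a$ be the input with utilities capped at $a$. Capping at $\hat v$ does not change the first $m$ vertices, so the run is exactly that of $\mathsf{Pace}(\hat\eta)$ on $G^{\hat v}$. Lemma 3 gives $Z\le3\,\mathsf{OPT}(G^{\hat v})$. Hence $(G^{\hat v},\hat\eta)$ satisfies Assumption 1 whenever the algorithm continues.

Put $\xi=\theta^{1/5}$ and $q=\lceil1/\xi\rceil$. We may assume $\xi\le1/100$, since otherwise the claim is trivial for a suitable implied constant. At least $1/\theta\ge q$ left vertices have an edge. Rank them by their largest edge utility, and let $a_1\ge\dots\ge a_q$ be the first $q$ of these utilities. Each of the following events has probability $1-O(\xi)$.

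1. *We have $\hat v\in\{a_1,\dots,a_q\}$.* The first $m$ arrivals miss all $q$ leading vertices with probability at most $(1-1/e)^q$.
2. *We have $Z\ge\mathsf{OPT}/4$, and hence $\hat\eta\le2(12\theta)^{1/5}<4\xi$.* This follows from Lemma 3 for the original input, with $\eta=1/\lfloor1/\xi\rfloor$.
3. *The utility bound of Theorem 1 holds for every pair $(G^{a_i},\eta)$ satisfying Assumption 1, with $i\le q$ and $\eta\le4\xi$ an integer power of $2$.* Here all runs use the same order and the same $z_k$. The failure probabilities total at most $q\sum_\eta4\eta^2=O(q\xi^2)=O(\xi)$.

Capping at $a_i$ affects fewer than $q$ left vertices, so $\mathsf{OPT}(G^{a_i})\ge(1-q\theta)\mathsf{OPT}$. When all three events occur, the algorithm earns capped utility at least $(\rho-O(\xi))\mathsf{OPT}$. Its true utility is no smaller, and is nonnegative in all other cases. Taking expectations proves the corollary. ∎

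## Appendix E: Proof of Corollary 2

Replace $\rho$ by $1/e$, set every $z_k=1/e$, and let $\mathsf{Offer}$ return the price $p=c(\ell)$. The utility analysis of Theorem 1 used only three facts about $\rho$ and the prices: that $\rho\le1/2$, that $0\le\lambda p\le v(\ell,r)$ for every offer, and Lemma 2.

The first is clear. The second holds because every edge of a maximum-weight matching has nonnegative weight. For the third, let $M=M(S,1/e,\lambda)$. The margins sum to
$$v(M)-\lambda c(M)\ge v(M)-e\lambda c(M)=e\,\Psi(S,1/e,\lambda).$$
The proofs of Lemma 6 and of the utility bounds in Theorem 1 and Corollary 1 now apply unchanged. ∎

## Appendix F: Proof of Lemma 8

Let $f_i(s)$ be the probability that the rule selects item $i$, given that there are exactly $i$ items and that item $i$ arrives at time $s$. Thus $q_i=\int_0^1f_i(s)\,ds$.

Suppose there are $h$ items, and condition on item $h$ arriving at time $t$. For $i<h$, consider the event that item $i$ is selected at some time $s<t$ and that items $i+1,\dots,h-1$ all arrive after $s$. Given that item $i$ arrives at $s$ and all higher items arrive later, the history up to $s$ is distributed as in the game with $i$ items. The event therefore has probability $\int_0^tf_i(s)(1-s)^{h-1-i}\,ds$.

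These events are disjoint from each other and from the selection of item $h$. So, for almost every $t$,
$$f_h(t)+\sum_{i<h}\int_0^tf_i(s)(1-s)^{h-1-i}\,ds\le1 .$$
Summing over $h\le H$ gives
$$\sum_{i=1}^H\Bigl(f_i(t)+\int_0^tf_i(s)\,\frac{1-(1-s)^{H-i}}{s}\,ds\Bigr)\le H. \tag{13}$$

Let $\varphi(t)=(1+\ln t)^+$. The integral $\int_s^1\varphi$ equals $-s\ln s$ for $s\ge1/e$, and $1/e$ for $s\le1/e$. Hence
$$\int_0^1\varphi(t)\,dt=\frac1e,\qquad\varphi(s)+\frac1s\int_s^1\varphi(t)\,dt\ge1\quad(0<s\le1).$$
Multiply (13) by $\varphi(t)$ and integrate over $t$. The coefficient of $f_i(s)$ is then at least $1-(1-s)^{H-i}$. Since $0\le f_i\le1$,
$$\sum_{i=1}^Hq_i\le\frac He+\sum_{i=1}^H\int_0^1(1-s)^{H-i}\,ds\le\frac He+1+\ln H.\qquad∎$$
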